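# Universal Approximation by Optimal-Transport Counterfactual Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimal transport often replaces causal counterfactuals when no causal model is available. Unlike causal counterfactuals, it depends on the coordinates in which the features are recorded. We determine what it implies when these coordinates are free. Consider finitely many groups with pairwise distinct atomless laws on $\mathbb R^d$, $d\ge2$, and prescribe any coupling for each pair of groups. We prove that a single smooth, volume-preserving change of coordinates makes all the optimal couplings arbitrarily close, in the weak topology, to the prescribed ones. In this setting, optimal transport therefore approximates every acyclic causal model with an exogenous group variable. With three or more groups, it also approximates models that no such causal model generates. For two groups and a smooth positive population density, the coordinates can instead be chosen to make the population exactly Gaussian. Finally, for absolutely continuous laws, a predictor's transport-based unfairness can be made arbitrarily small in this way if and only if it satisfies statistical parity. The results are qualitative: we do not bound the distortion of the coordinates.

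**Keywords:** Counterfactuals, Optimal transport, Causality, Fairness, Representation learning

## 1 Introduction

A counterfactual model says what the features of an individual would have been in another group. De Lara et al. (2021) formalized this without causal assumptions. Their *transport-based counterfactual models* are families of couplings between the groups, subject to three elementary axioms. Since many such families are meaningless, they recommend the one given by optimal transport, as did Black et al. (2020). They support this choice with a theorem: optimal transport recovers causal counterfactual maps that are gradients of convex functions, such as those of linear additive models.

Their work raises two questions. The first, posed in their Section 5.2, is how many causal models optimal transport can reproduce. The second comes from their Section 6.3, which shows that a purpose-built family of couplings can make any classifier with statistical parity look counterfactually fair. Does requiring optimal transport prevent this?

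Both answers depend on how the features are encoded. If $X$ is replaced by an invertible code $\Phi(X)$, the causal counterfactual of the code is the code of the counterfactual. Optimal transport has no such invariance. This matters whenever it is computed on preprocessed features or on a learned representation.

One might still expect strong restrictions to survive. The code does not see the group, the groups may be almost identical, and one map of the plane must control $k(k-1)/2$ couplings when there are $k$ groups. We prove that, up to approximation, no restriction survives beyond the three axioms. This requires only $d\ge2$ and pairwise distinct atomless group laws.

### 1.1 Outline of contributions

1. Sections 2 and 3 give the background and define optimal-transport models in general coordinates.
2. Section 4 states the main result (Theorem 1), valid under the assumptions above for every cost $\|x-x'\|^p$ with $p>1$. For absolutely continuous laws and $p=2$, we deduce the closure of the set of optimal-transport models in every dimension, and compare it with causal models. For two groups and a smooth positive population density, we also treat exactly Gaussian representations (Theorem 4).
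3. Section 5 determines, for $d\ge2$ and distinct absolutely continuous laws, the closure of the set of unfairness scores that a predictor can receive as the coordinates vary.

The proofs are in the appendices.

### 1.2 Related work

In fixed coordinates, optimal transport and acyclic causal models rarely agree. De Lara and Ganassali (2025) show that a cyclically monotone triangular map acts on each coordinate separately. Dance and Bloem-Reddy (2024) stress that optimal maps between three or more groups need not compose, whereas causal ones do; see also Baptista et al. (2026). Our result shows that neither obstruction prevents approximation after a change of coordinates.

The closest flexibility result is due to Abdelgalil and Georgiou (2026a,b). On a compact manifold, they write every diffeomorphism isotopic to the identity as a finite composition of optimal maps. There, the intermediate measures are free and only the composition is prescribed. Here the measures are given up to one common change of coordinates, and all pairwise couplings are prescribed.

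Inverse optimal transport studies the recovery of a cost from a plan (see Peyré et al., 2026). Any map $T$ is trivially optimal for $\|T(x)-x'\|^2$, but this cost encodes the two groups differently and serves a single pair. Nonlinear representations are known not to be identifiable (Hyvärinen and Pajunen, 1999; Locatello et al., 2019), and Theorem 4 describes the effect of this ambiguity on counterfactuals. Rosenblatt and Witter (2023) relate counterfactual fairness to statistical parity without an optimality constraint.

Our proofs borrow several ideas:

- separation of scales in optimal transport (Carlier et al., 2010);
- the rotation created by multiplying positive definite matrices (Ballantine, 1968);
- the invariance of stable jumps under reweighting (Bolthausen and Sznitman, 1998);
- a recursion like the one used to align Thue–Morse words and finite-rank systems (Ornstein et al., 1982; Blikstad, 2020).

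## 2 Causal modeling and mass transportation

### 2.1 Causal modeling

Let $X\in\mathbb R^d$ be the features. The group $S$ takes each value of a finite set $\mathcal S\subset\mathbb R$ with positive probability, and $|\mathcal S|\ge2$. The *factual laws* are $\mu_s:=\mathcal L(X\mid S=s)$.

An acyclic structural causal model gives $X=F(S,U_X)$, where $U_X$ collects the noise variables of $X$. The outcome of the intervention $\operatorname{do}(S=s)$ is $X_{S=s}=F(s,U_X)$. We use two assumptions from De Lara et al. (2021, Section 5.1).

- **(RE)** No feature is a parent of $S$, and the noise of $S$ is independent of $U_X$.
- **(I)** Each map $F(s,\cdot)$ is injective.

Under (RE), $X_{S=s}$ has law $\mu_s$, and the *structural counterfactual couplings* are $\pi^*_{\langle t|s\rangle}=\mathcal L(X_{S=s},X_{S=t})$. If (I) also holds, they are induced by the maps $T^*_{\langle t|s\rangle}=F(t,\cdot)\circ F(s,\cdot)^{-1}$.

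### 2.2 Mass transportation

We write $\Pi(\mu,\nu)$ for the couplings of $\mu$ and $\nu$. Given a continuous cost $c$, a finite measure on pairs is *$c$-monotone* if
$$\sum_i c(x_i,y_i)\le\sum_i c(x_i,y_{\rho(i)})$$
for every finite family $(x_i,y_i)$ in its support and every permutation $\rho$. This property passes to restrictions. It is unchanged if we multiply $c$ by a positive constant or add functions of one variable.

Let $c_p(x,y):=\|x-y\|^p$ with $p>1$. We use three standard facts (Villani, 2008; McCann, 1995).

- A $c_p$-monotone coupling always exists. If the marginals have finite $p$-th moments, such couplings are exactly the minimizers of $\int c_p\,d\pi$.
- If both marginals lie on a common line, the only $c_p$-monotone coupling is the quantile coupling.
- If $p=2$ and the first marginal is absolutely continuous, the monotone coupling is unique and is induced by the gradient of a convex function.

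## 3 Counterfactual models

### 3.1 Definition

Following De Lara et al. (2021), a *transport-based counterfactual model* is a family $\Pi=\{\pi_{\langle t|s\rangle}\}_{s,t\in\mathcal S}$ such that:

1. $\pi_{\langle t|s\rangle}\in\Pi(\mu_s,\mu_t)$;
2. $\pi_{\langle s|s\rangle}$ is concentrated on the diagonal;
3. $\pi_{\langle s|t\rangle}$ is the transpose of $\pi_{\langle t|s\rangle}$.

A *recoding* is a smooth diffeomorphism $\Phi$ of $\mathbb R^d$. A coupling $\pi\in\Pi(\mu_s,\mu_t)$ is *$\Phi$-optimal* if the law of $(\Phi(x),\Phi(x'))$ under $\pi$ is $c_p$-monotone. In words, we encode both groups with $\Phi$, solve optimal transport, and decode.

For $p=2$ and absolutely continuous factual laws, the $\Phi$-optimal couplings are unique and form a model $\Pi^\Phi=\{\pi^\Phi_{\langle t|s\rangle}\}$. They are induced by maps
$$T^\Phi_{\langle t|s\rangle}=\Phi^{-1}\circ\nabla\varphi_{st}\circ\Phi,\qquad\varphi_{st}\text{ convex}.$$

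Let $\mathcal G$ be the set of recodings obtained by applying, in this order, three shears
$$x\mapsto x+f_1(x_2,\dots,x_d)\,e_1,\qquad x\mapsto x+f_2(x_1)\,e_2,\qquad x\mapsto x+f_3(x_2)\,e_1,$$
where the $f_i$ are smooth and compactly supported. These are additive coupling layers in the sense of Dinh et al. (2014). They preserve volume and move points by a bounded distance, so they also preserve finiteness of moments.

### 3.2 Example

Take $d=3$, $\mu_0=\mathcal N(0,I)$ and $\mu_1=\mathcal N(e_1,I)$. The optimal map is $x\mapsto x+e_1$. Let $\Phi$ rotate $(x_2,x_3)$ by the angle $\pi x_1$. This recoding preserves both laws, so the optimal map between the codes is the same translation. After decoding,
$$T^\Phi_{\langle1|0\rangle}(x)=(x_1+1,-x_2,-x_3).$$
The classifier $\mathbf 1\{x_2>0\}$ never changes its decision under the first model, and almost always does under the second. This example relies on a symmetry of the two laws. The results below need none.

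## 4 Theoretical results

### 4.1 The general case

**Theorem 1.** *Let $d\ge2$ and $p>1$, and assume that the factual laws are atomless and pairwise distinct. Fix a transport-based counterfactual model $\Pi$, a finite Borel partition $(C_a)_{a\in A}$ of $\mathbb R^d$, and $\varepsilon>0$. There exists $\Phi\in\mathcal G$ such that, for all $s\ne t$, every $\Phi$-optimal coupling $\pi\in\Pi(\mu_s,\mu_t)$ satisfies*
$$\frac12\sum_{a,b\in A}\big|\pi(C_a\times C_b)-\pi_{\langle t|s\rangle}(C_a\times C_b)\big|\le\varepsilon.\tag{1}$$

It follows that, for any Borel maps $h_s:\mathbb R^d\to\mathbb R^m$, there are $\Phi_n\in\mathcal G$ whose optimal couplings $\pi^n_{\langle t|s\rangle}$ satisfy
$$(h_s,h_t)_\sharp\pi^n_{\langle t|s\rangle}\longrightarrow(h_s,h_t)_\sharp\pi_{\langle t|s\rangle}\quad\text{weakly, for all }s\neq t.\tag{2}$$
Here $(h_s,h_t)$ denotes $(x,x')\mapsto(h_s(x),h_t(x'))$. To obtain (2), cut the ball of radius $n$ in $\mathbb R^m$ into finitely many sets of diameter at most $1/n$, and add its complement. Apply (1) with $\varepsilon=1/n$ to the partition generated by the preimages of these sets, and test against bounded Lipschitz functions. Taking $h_s$ to be the identity gives weak convergence of the couplings themselves.

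For absolutely continuous laws we obtain a complete description.

**Corollary 2.** *Let $p=2$ and let the factual laws be absolutely continuous. Let $\mathcal C$ be the weak closure of $\{\Pi^\Phi:\Phi\text{ a recoding}\}$.*

1. *If $d=1$, then $\mathcal C$ contains only the model of quantile couplings.*
2. *If $d\ge2$, then $\mathcal C$ consists of the transport-based counterfactual models such that $\pi_{\langle r|s\rangle}=\pi_{\langle r|t\rangle}$ for all $r$ whenever $\mu_s=\mu_t$.*

Thus, for $d\ge2$ and distinct laws, every weakly closed property that optimal-transport models have in all coordinates already follows from the three axioms.

### 4.2 When optimal transport approximates causality

**Corollary 3.** *Let $d\ge2$ and $p=2$, and let the factual laws be absolutely continuous and pairwise distinct.*

1. *For every acyclic causal model that satisfies (RE) and has these factual laws, there are $\Phi_n\in\mathcal G$ with $\pi^{\Phi_n}_{\langle t|s\rangle}\to\pi^*_{\langle t|s\rangle}$ weakly for all $s,t$. Under (I), they can be chosen so that also $T^{\Phi_n}_{\langle t|s\rangle}\to T^*_{\langle t|s\rangle}$ in $\mu_s$-probability.*
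2. *Suppose there are three groups, and let $h_s$ be a Borel $\{0,1\}$-valued function with mean $1/2$ under $\mu_s$. The sum $\sum_{s<t}\pi_{\langle t|s\rangle}\{h_s(x)\ne h_t(x')\}$ is at most $2$ for every such causal model. Its supremum over the models $\Pi^\Phi$ is $3$.*

The first statement places no restriction on the functional form of the mechanisms, and it covers random counterfactuals. The second shows that the same procedure can violate a basic causal constraint by the largest possible amount.

### 4.3 The Gaussian case

Representations are often trained to map the whole population to a standard Gaussian law. One might hope that this requirement rules out the recodings that distort counterfactuals. For two groups it does not, even when it holds exactly.

**Theorem 4.** *Let $d\ge2$, $p=2$, $\mathcal S=\{0,1\}$ and $\mu_0\ne\mu_1$. Assume that $\mathcal L(X)$ has a smooth positive density. Then the conclusion of Theorem 1 holds with $\mathcal G$ replaced by the set of recodings $\Phi$ such that $\Phi(X)\sim\mathcal N(0,I_d)$.*

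### 4.4 Discussion

The recoding in Theorem 1 is built at three nested scales.

- At the coarse scale, representative samples of the population are placed on a line. A little unrepresentative mass between them shifts the groups by different amounts, so that different pairs of groups use different pairs of samples.
- At the intermediate scale, nested ellipses decide which part of one sample meets which part of another.
- At the fine scale, random orderings pair the cells $C_a$ as prescribed, although their masses differ between groups.

Approximation cannot in general be replaced by equality. If both $(x,y)$ and $(y,x)$ lie in the support of a $\Phi$-optimal coupling, monotonicity forces $x=y$. The same observation shows that some assumption on atoms is needed, since it determines the optimal coupling of two laws on a common two-point set.

## 5 Application to counterfactual fairness

### 5.1 Range of the unfairness scores

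Let $h:\mathbb R^d\times\mathcal S\to\mathbb R$ be a Borel predictor with $\mathbb E[h(X,S)^2]<\infty$. Let $\nu_s$ be the law of $h(\cdot,s)$ under $\mu_s$, and let $Q_s$ be its quantile function. *Statistical parity* means that all the $\nu_s$ are equal. The learning procedure of De Lara et al. (2021, Section 7), run in the coordinates $\Phi$, penalizes the scores
$$U_{st}(h,\Phi):=\int|h(x,s)-h(x',t)|^2\,d\pi^\Phi_{\langle t|s\rangle}(x,x').$$

**Corollary 5.** *Under the assumptions of Corollary 3, the closure of $\{(U_{st}(h,\Phi))_{s<t}:\Phi\text{ a recoding}\}$ is the box*
$$\prod_{s<t}\left[\int_0^1\big(Q_s(r)-Q_t(r)\big)^2dr,\ \int_0^1\big(Q_s(r)-Q_t(1-r)\big)^2dr\right].$$
*In particular, all scores can be made arbitrarily small at once if and only if $h$ satisfies statistical parity.*

### 5.2 Ethical risk

The box depends on $h$ only through the group-level laws $\nu_s$. For a classifier that accepts half of each group, every pairwise rate of changed decisions can be brought near any value in $[0,1]$.

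The lower endpoints are the squared Wasserstein distances $W_2^2(\nu_s,\nu_t)$. Hence
$$\inf_\Phi\sum_s\mathbb P(S=s)\sum_{t\ne s}U_{st}(h,\Phi)=\sum_s\mathbb P(S=s)\sum_{t\ne s}W_2^2(\nu_s,\nu_t).$$
If the representation is optimized freely along with the predictor, the counterfactual penalty therefore reduces exactly to a statistical-parity penalty. An audit gives individual-level information only if the auditor fixes or restricts the representation.

## 6 Conclusion

For distinct atomless group laws in dimension at least two, optimal transport in suitable coordinates approximates every transport-based counterfactual model. Its causal content therefore lies in the choice of coordinates, which needs its own justification. This does not speak against using optimal transport when the features have a meaningful fixed geometry.

Two questions remain open here. We do not know how much distortion a given accuracy requires, nor whether Theorem 4 extends to three or more groups.

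## Appendix A. Proofs of Section 4

### A.1 Labelled laws

We may assume $\varepsilon<1/2$. Let $a(x)$ be the *label* of the cell containing $x$, and set
$$q_s(a):=\mu_s(C_a),\qquad P_{st}(a,b):=\pi_{\langle t|s\rangle}(C_a\times C_b).$$
Refining the partition only strengthens (1), so we may assume that the vectors $q_s$ are pairwise distinct. Avoiding finitely many hyperplanes, choose $\chi:A\to(0,1)$ such that the numbers $\beta_s:=\sum_aq_s(a)\chi(a)$ are pairwise distinct.

Lyapunov's theorem states that a finite atomless vector measure with finitely many components has convex range (Rudin, 1991, Theorem 5.5). Any Borel set can thus be halved simultaneously for all the $\mu_s$. Halve each cell repeatedly and read off the binary digits. This gives a Borel map $\xi:\mathbb R^d\to[0,1]$ such that, under $\mu_s$, the pair $(a(x),\xi(x))$ has law
$$m_s:=q_s\otimes\mathrm{Leb}\quad\text{on}\quad E:=A\times[0,1].$$

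We identify $\mathbb R\subset\mathbb R^2\subset\mathbb R^d$. A *labelled law* is a probability measure on $\mathbb R^d\times A$. A coupling $\gamma$ of labelled laws is $c$-monotone if its spatial marginal is. Writing $\gamma_A$ for the law of its two labels, define
$$\mathcal E_p(\alpha,\alpha';P):=\sup\big\{\|\gamma_A-P\|_{\rm TV}:\gamma\in\Pi(\alpha,\alpha')\text{ is }c_p\text{-monotone}\big\}\le1.$$

A *code* is a bounded Borel map $\phi:E\to\mathbb R^2$. Let $\phi[s]$ be the law of $(\phi(a,\xi),a)$ under $m_s$, and put
$$\mathcal E_{st}(\phi,\phi'):=\mathcal E_2(\phi[s],\phi'[t];P_{st})=\mathcal E_{ts}(\phi',\phi).$$

**Lemma 6.** *Let $c^n\to c_p$ locally uniformly. Let $\gamma^n$ be $c^n$-monotone couplings of labelled laws that converge weakly to $\alpha$ and $\alpha'$. Then $(\gamma^n)$ is tight, and its limit points are $c_p$-monotone couplings of $\alpha$ and $\alpha'$. Consequently*
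$$\limsup_n\|\gamma^n_A-P\|_{\rm TV}\le\mathcal E_p(\alpha,\alpha';P),$$
*and $\mathcal E_p$ is upper semicontinuous in $(\alpha,\alpha')$.*

*Proof.* Tightness follows from that of the marginals. Along a convergent subsequence, each point in the support of the limit is a limit of points in the supports of the $\gamma^n$. The monotonicity inequalities therefore pass to the limit. The label laws converge because $A$ is discrete. ∎

### A.2 The fine scale

We first build one list of codes that serves all pairs of groups.

**Lemma 7.** *There are codes $\psi_1,\dots,\psi_n$ and permutations $\sigma_{st}$ of $[n]:=\{1,\dots,n\}$ such that, for all $s\ne t$,*
$$\frac1n\sum_{i=1}^n\mathcal E_{st}(\psi_i,\psi_{\sigma_{st}(i)})\le\varepsilon.$$

*Proof.* For $\kappa\in(0,1)$, a $\kappa$-stable subordinator of rate $v\ge0$ is a nondecreasing Lévy process $Y$ with $\mathbb Ee^{-yY(r)}=e^{-rvy^\kappa}$. It is right-continuous and equals the sum of its jumps. Independent subordinators almost surely have no common jump time (Bertoin, 1996).

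Take independent subordinators $(Y_a)_{a\in A}$ of rate $1$, and define the random code
$$\psi(a,\xi):=\min\big(2,\inf\{r\ge0:Y_a(r)\ge\xi\}\big).$$
Its law depends only on $\kappa$. For $r<2$,
$$\psi[s]\big([0,r]\times\{a\}\big)=q_s(a)\min(Y_a(r),1).\tag{3}$$

**Step 1: coupling two copies.** Fix $s\ne t$, and let $\Lambda_s:=\sum_aq_s(a)^\kappa\ge1$. Choose couplings $P^\kappa$ of the probability vectors $q_s^\kappa/\Lambda_s$ and $q_t^\kappa/\Lambda_t$ such that $P^\kappa\to P_{st}$ as $\kappa\to1$. Gluing $P_{st}$ with maximal couplings on both sides gives such a choice.

Let $W_{ab}$ be independent $\kappa$-stable subordinators of rates $P^\kappa(a,b)$, and set
$$Y_a(r):=\frac1{q_s(a)}\sum_bW_{ab}(\Lambda_sr),\qquad Y'_b(r):=\frac1{q_t(b)}\sum_aW_{ab}(\Lambda_tr).$$
If a denominator vanishes, use an independent subordinator of rate $1$ instead. The Laplace transforms show that each of the families $(Y_a)$ and $(Y'_b)$ consists of independent subordinators of rate $1$. They define two copies $\psi,\psi'$ of the random code.

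Let $\delta=\varepsilon/4$ and $r_0=1-\delta$. As $\kappa\to1$, the Laplace transforms give $W_{ab}(r_0)\to r_0P_{st}(a,b)$ in probability. For $\kappa$ close enough to $1$, the following thus hold with probability at least $1-\delta$, for all $a$ and $b$:
$$\sum_{b'}W_{ab'}(r_0)\le q_s(a),\qquad\sum_{a'}W_{a'b}(r_0)\le q_t(b),\qquad\sum_{a',b'}|W_{a'b'}(r_0)-P_{st}(a',b')|\le2\delta.$$

Work on this event, and put $W=\sum_{a,b}W_{ab}$. By (3), a jump of $W_{ab}$ at a time $r\le r_0$ creates an atom of $\psi[s]$ at $r/\Lambda_s$, carrying only the label $a$. It also creates an atom of $\psi'[t]$ at $r/\Lambda_t$, carrying only the label $b$. Both atoms occupy the quantile interval $(W(r-),W(r)]$, so every monotone coupling $\gamma$ matches them.

Summing over the jumps gives $\gamma_A(a,b)\ge W_{ab}(r_0)$, hence $\|\gamma_A-P_{st}\|_{\rm TV}\le2\delta$. We may therefore fix one $\kappa$ such that $\mathbb E\,\mathcal E_{st}(\psi,\psi')\le3\delta<\varepsilon$ for all pairs $s\ne t$.

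**Step 2: discretization.** Take a sequence that is dense, for the $L^1$ distance, among codes with values in $[0,2]$. Round $\psi$ and $\psi'$ to the nearest of its first $l$ terms, breaking ties by index. By Lemma 6 and the reverse Fatou lemma, all expected errors remain below $\varepsilon$ for large $l$.

The joint laws of the rounded codes form one matrix for each pair $(s,t)$. All their row and column marginals are equal to each other. Tuples of probability matrices with this property form a rational polytope. We may thus replace our tuple by a rational one while keeping the strict inequalities.

Let $n$ be a common denominator. List each code as many times as $n$ times its marginal probability. Multiplied by $n$, each matrix counts how many copies of one code to send to copies of another. It is therefore realized by a permutation of the list. ∎

### A.3 The intermediate scale

A *configuration* is a map $z:I\to\mathbb R^2$ on a finite set. A permutation $\tau$ of $I$ is *strictly optimal* from $z$ to $z'$ if it is the unique maximizer of $\sum_i\langle z(i),z'(\tau i)\rangle$. In that case both configurations are injective. By Birkhoff's theorem, $\tau$ then gives the only $c_2$-monotone coupling of their uniform laws.

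**Lemma 8.** *Let $V$ be finite, and assign a bit $\epsilon_{uv}\in\{0,1\}$ to each unordered pair of distinct elements. There are an even integer $N$ and configurations $y_u:\mathbb Z/N\mathbb Z\to\mathbb R^2$ such that, for all $u\ne v$, a translation $i\mapsto i+k_{uv}$ with $k_{uv}\equiv\epsilon_{uv}\pmod2$ is strictly optimal from $y_u$ to $y_v$.*

*Proof.* Identify $\mathbb R^2$ with $\mathbb C$, and order $V$. For $|b_u|<1$, the real-linear map $M_u\omega:=\omega+b_u\bar\omega$ is symmetric and positive definite. Moreover,
$$M_uM_v\omega=(1+b_u\bar b_v)\,\omega+(b_u+b_v)\,\bar\omega.$$
Let $\theta_{uv}:=-\arg(1+b_u\bar b_v)$, and write $R_\theta$ for the rotation by $\theta$. In $B_{uv}:=M_uM_vR_{\theta_{uv}}$, the coefficient of $\omega$ is real and positive. So $B_{uv}$ is symmetric with positive trace. Its determinant is positive, so it is positive definite.

Any nontrivial integer combination of the $\theta_{uv}$, $u<v$, is a nonconstant real-analytic function of $(b_u)$. Indeed, their quadratic parts $-\operatorname{Im}(b_u\bar b_v)$ are linearly independent. Level sets of such functions are null. We can therefore fix $(b_u)$ so that $1$ and the numbers $\theta_{uv}/2\pi$ are rationally independent.

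Choose $\delta>0$ with $2\pi\delta\|B_{uv}\|<\lambda_{\min}(B_{uv})$ for all $u<v$. Kronecker's theorem gives an integer $N'\ge1$ such that each $N'\theta_{uv}/2\pi$ is within $\delta$ of $\epsilon_{uv}/2$ modulo $1$. Put $N=2N'$. There are then integers $k_{uv}\equiv\epsilon_{uv}\pmod 2$ such that
$$\vartheta_{uv}:=2\pi k_{uv}/N-\theta_{uv}\quad\text{satisfies}\quad|\vartheta_{uv}|\le4\pi\delta/N.$$

Let $\zeta=e^{2\pi\mathrm i/N}$ and $y_u(i):=M_u\zeta^i$. Fix $u<v$ and drop these indices. For a permutation $\rho\ne\mathrm{id}$, put $D_i=\zeta^i-\zeta^{\rho(i)}$. Symmetry of $B$ gives $\sum_i\langle D_i,B\zeta^i\rangle=\frac12\sum_i\langle D_i,BD_i\rangle$. Hence
$$\sum_i\big\langle y_u(i)-y_u(\rho(i)),\,y_v(i+k)\big\rangle=\sum_i\langle D_i,BR_\vartheta\zeta^i\rangle\ge\sum_i|D_i|\Big(\frac{\lambda_{\min}(B)}2|D_i|-\|B\|\,|\vartheta|\Big).$$
Every nonzero $D_i$ has modulus at least $2\sin(\pi/N)\ge4/N$, so the last sum is positive. For $u>v$, use the inverse translation. ∎

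The next lemma passes from parities to arbitrary permutations.

**Lemma 9.** *Let $J\ge2$, and let $\sigma^{jj'}$ be permutations of $[n]$ for $1\le j<j'\le J$. There are configurations $z_j:I\to\mathbb R^2$, strictly optimal permutations $\tau^{jj'}$ from $z_j$ to $z_{j'}$, and colourings $\ell_j:I\to[n]$ that use all colours equally often, such that for each $j<j'$,*
$$\ell_{j'}(\tau^{jj'}i)=\sigma^{jj'}(\ell_j(i))$$
*for all but a fraction $\varepsilon$ of the indices $i\in I$.*

*Proof.* Call *system* a family $(z_j)_{j\le J}$ that admits strictly optimal permutations $\tau^{jj'}$. Its *vertices* are the pairs $(j,i)$. Its *edges* are $(j,i)\to(j',\tau^{jj'}i)$ for $j<j'$.

**Step 1: substitution.** Attach to each vertex $u$ a configuration $y_u:I'\to\mathbb R^2$. Assume that along each edge $u\to v$ there is a strictly optimal permutation $\tau_{uv}$ from $y_u$ to $y_v$. We claim that, for small $\eta>0$, the configurations
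$$(i,i')\mapsto z_j(i)+\eta\,y_{(j,i)}(i')$$
form a system with edges $(u,i')\to(v,\tau_{uv}i')$.

Expand the score of a permutation of $I\times I'$ in powers of $\eta$. By Birkhoff's theorem, the constant term is maximal exactly for the permutations that map each fibre $\{i\}\times I'$ onto $\{\tau^{jj'}i\}\times I'$. These all have the same linear term. Among them, the quadratic term is maximized only by the $\tau_{uv}$. Since there are finitely many permutations, the claim follows.

**Step 2: removing defects.** Attach a permutation $G(u)$ of $[n]$ to each vertex. The *defect* of an edge $u\to v$ from configuration $j$ to configuration $j'$ is $G(v)^{-1}\sigma^{jj'}G(u)$. Call the edge *bad* if its defect is not the identity. Start with $|I|=1$ and any $G$.

Let $g$ be a most frequent defect among the bad edges. Apply Lemma 8 to the vertex set, with $\epsilon_{uv}=1$ exactly on the edges of defect $g$, and substitute. Define $G(u,i'):=G(u)g^{[i']}$, where $[i']\in\{0,1\}$ is the parity of $i'$. An edge of defect $\Delta$ is replaced by $N$ edges, with defects
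$$g^{-[i'+k_{uv}]}\,\Delta\,g^{[i']}.$$
If $\Delta$ is the identity, then $k_{uv}$ is even and all the new defects are the identity. If $\Delta=g$, then $k_{uv}$ is odd and the new defect is the identity for every even $i'$.

The proportion of bad edges is thus multiplied by at most $1-1/(2\,n!)$. Repeat until it is below $\varepsilon/J^2$. It is then below $\varepsilon$ for each pair $j<j'$.

**Step 3: colouring.** Substitute once more, with $I'=[n]$ and $y_u(i')=(i',0)$. The identity is strictly optimal between these configurations. Give the vertex $(u,i')$ the colour $G(u)(i')$. All colours occur equally often, and the required relation holds above every edge that is not bad. ∎

**Lemma 10.** *Let $J\ge2$, and assign an ordered pair of distinct groups to each $j<j'$ in $[J]$. There are codes $\phi_1,\dots,\phi_J$ such that $\mathcal E_{st}(\phi_j,\phi_{j'})\le3\varepsilon$ whenever $(s,t)$ is assigned to $(j,j')$.*

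*Proof.* Take the codes $\psi_i$ of Lemma 7, and apply Lemma 9 with $\sigma^{jj'}=\sigma_{st}$ for the assigned pair. By cutting $[0,1]$ into equal intervals, identify $\xi$ with a uniform pair $(i,\xi')\in I\times[0,1]$. Set
$$\phi_j^\eta(a,\xi):=z_j(i)+\eta\,\psi_{\ell_j(i)}(a,\xi').$$
For small $\eta$, the image consists of disjoint clusters indexed by $I$.

Fix $j<j'$ and write $\tau=\tau^{jj'}$. Let $\gamma^\eta$ be any $c_2$-monotone coupling of $\phi^\eta_j[s]$ and $\phi^\eta_{j'}[t]$. By Lemma 6 and strict optimality, the mass sent from cluster $i$ to cluster $\tau i$ tends to $1/|I|$ as $\eta\to0$. This is the whole mass of either cluster.

Restrict $\gamma^\eta$ to this pair of clusters, normalize it, recentre both clusters and dilate by $1/\eta$. The result is still $c_2$-monotone. Its marginals converge in total variation to $\psi_{\ell_j(i)}[s]$ and $\psi_{\ell_{j'}(\tau i)}[t]$. Lemma 6 gives
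$$\limsup_{\eta\to0}\mathcal E_{st}(\phi^\eta_j,\phi^\eta_{j'})\le\frac1{|I|}\sum_{i\in I}\mathcal E_{st}\big(\psi_{\ell_j(i)},\psi_{\ell_{j'}(\tau i)}\big)\le2\varepsilon,$$
where the last inequality uses Lemmas 7 and 9. Take $\eta$ small enough for all pairs. ∎

### A.4 The coarse scale

So far, the two sides of each coupling use different codes. We now merge them into one.

**Lemma 11.** *There is a code $\phi$ with $\mathcal E_p(\phi[s],\phi[t];P_{st})\le8\varepsilon$ for all $s\ne t$.*

*Proof.* **Step 1: blocks and spacers.** For $\eta\in(0,\varepsilon)$, set $L_s:=1-\eta+\eta\beta_s\in[1/2,1]$. Choose $\eta$ so that the ratios $L_s/L_t$, over ordered pairs $s\ne t$, are pairwise distinct. To see that this is possible, put $y=(1-\eta)/\eta$. Equality of two ratios reads
$$(y+\beta_s)(y+\beta_{t'})=(y+\beta_{s'})(y+\beta_t).$$
This is an identity in $y$ only if $(s,t)=(s',t')$, so only finitely many $\eta$ are excluded. None of the ratios equals $1$.

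For an integer $J$, partition $E$ into:

- $J$ *spacers* $\{(j-1)\eta\chi(a)/J\le\xi<j\eta\chi(a)/J\}$, each of $m_s$-mass $\eta\beta_s/J$;
- $J$ *blocks*, obtained by cutting $\{\xi\ge\eta\}$ into equal intervals in $\xi$;
- the *remainder* $\{\eta\chi(a)\le\xi<\eta\}$.

Order them as spacer 1, block 1, …, spacer $J$, block $J$, remainder. Under $m_s$, each occupies an interval of quantiles, which we call its $s$-interval. The $s$-interval of block $j$ lies in $[(j-1)L_s/J,\ jL_s/J]$.

Call $(j,j')$ *active for $(s,t)$* if $j,j'\ge\varepsilon J$ and the $s$-interval of block $j$ meets the $t$-interval of block $j'$. In that case $|jL_s-j'L_t|\le1$, so
$$\Big|\frac{j'}j-\frac{L_s}{L_t}\Big|\le\frac2{\varepsilon J}.$$
Fix $J$ so large that active pairs have $j\ne j'$ and that no pair is active for two different $(s,t)$.

Note that $(j,j')$ is active for $(s,t)$ exactly when $(j',j)$ is active for $(t,s)$. Lemma 10 therefore provides codes with
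$$\mathcal E_{st}(\phi_j,\phi_{j'})\le3\varepsilon\quad\text{whenever }(j,j')\text{ is active for }(s,t).\tag{4}$$
These codes are fixed from now on.

**Step 2: slices.** Cut each block into $K$ consecutive *slices*, given by equal intervals in $\xi$. Each slice has mass $w=(1-\eta)/(JK)$ under every $m_s$. After rescaling $\xi$ to $\xi'\in[0,1]$, the conditional law on a slice is again $m_s$.

By Dirichlet's simultaneous approximation theorem, we can let $K\to\infty$ along a sequence on which all the numbers $K\eta\beta_s/(1-\eta)$ tend to $0$ modulo $1$. These numbers are the spacer masses divided by $w$. As $J$ is fixed, the left endpoint of the $s$-interval of every slice then lies within $o(w)$ of $w\mathbb Z$, uniformly.

Fix $s\ne t$. Call two slices *partners* if both lie in blocks of index at least $\varepsilon J$, and the $s$-endpoint of the first and the $t$-endpoint of the second round to the same multiple of $w$. Their intervals overlap in length $(1-o(1))w$, so their blocks form an active pair.

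On each side, at least $(1-\varepsilon)JK$ eligible slices round to distinct multiples of $w$, out of at most $1/w+1$ possible values. Therefore
$$w\cdot\#\{\text{pairs of partners}\}\ge2(1-\varepsilon)(1-\eta)-1-w\ge1-4\varepsilon-w.\tag{5}$$

**Step 3: the code.** Number the spacers, the slices and the remainder in their order, and call them *pieces*. Let $D=\operatorname{diag}((p-1)^{-1/2},1)$. On the $r$-th piece, set
$$\phi=re_1+\varrho\,D\phi_j(a,\xi')$$
if it is a slice of block $j$, and $\phi=re_1$ otherwise.

For fixed $K$ and $\varrho\to0$, Lemma 6 shows that the masses exchanged between pieces by any $c_p$-monotone coupling tend to those of the quantile coupling. Choose $\varrho=\varrho_K\le1/K$ so small that the pieces have disjoint images and these masses are within $w/K$ of their limits, for all pairs of groups. Each pair of partners then carries mass $(1-o(1))w$.

Condition a monotone coupling on a pair of partners in blocks $j,j'$, and express it in the coordinates $\phi_j,\phi_{j'}$. Its marginals are within $o(1)$ of $\phi_j[s]$ and $\phi_{j'}[t]$ in total variation. Let $z$ be the difference of the two base points. It is a nonzero integer multiple of $e_1$, because $j\ne j'$. The conditioned coupling is monotone for the cost
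$$\frac{2}{p\,\varrho^2\|z\|^{p-2}}\Big(\|z+\varrho D(x-y)\|^p-\|z\|^p-p\,\varrho\,\|z\|^{p-2}\langle z,D(x-y)\rangle\Big).$$

The Hessian of $\|\cdot\|^p$ at $z$ is $p\|z\|^{p-2}\operatorname{diag}(p-1,1)$. This cost thus tends to $\|x-y\|^2$ locally uniformly, and by homogeneity the convergence is uniform in $z$.

There are finitely many pairs of blocks. By Lemma 6 and (4), the conditional label law is therefore within $3\varepsilon+o(1)$ of $P_{st}$, uniformly over partners and couplings. Together with (5), the total error is at most $7\varepsilon+o(1)$. ∎

### A.5 Proof of Theorem 1

Let $\phi$ be given by Lemma 11, and put $\Psi(x):=\phi(a(x),\xi(x))\in\mathbb R^2$. Let $\bar\mu=\mathcal L(X)$. We claim that there are $\Phi_n\in\mathcal G$ and $M_n>0$ with $\Phi_n/M_n\to\Psi$ in $\bar\mu$-probability.

Fix $\delta>0$. Approximate $\Psi$ in probability by a continuous map, and take a fine grid whose hyperplanes are $\bar\mu$-null. Keeping finitely many cells and shrinking them slightly, we obtain disjoint compact intervals $I_k\subset\mathbb R$, disjoint compact boxes $H_l\subset\mathbb R^{d-1}$ and points $(u_{kl},v_{kl})\in\mathbb R^2$ with the following property. Outside a set of mass $\delta$, the point $x$ lies in some $I_k\times H_l$ and $\|\Psi(x)-(u_{kl},v_{kl})\|\le\delta$. We may take the $v_{kl}$ pairwise distinct.

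Choose $L>\operatorname{diam}\bigcup_kI_k$, and define the shears as follows.

- Let $f_1=lL$ on $H_l$. The intervals $I_k+lL$ are then disjoint.
- Let $f_2=Mv_{kl}$ on $I_k+lL$. For large $M$, the second coordinates of the images of the different boxes $I_k\times H_l$ lie in disjoint compact intervals.
- Let $f_3=Mu_{kl}$ on the interval corresponding to $(k,l)$.

Each $f_i$ extends to a smooth compactly supported function. On $I_k\times H_l$,
$$\Phi(x)=x+lLe_1+M(u_{kl}e_1+v_{kl}e_2).$$
Letting $M\to\infty$ and then $\delta\to0$ proves the claim.

Under $\mu_s$, the law of $(\Phi_n(x)/M_n,a(x))$ thus converges weakly to $\phi[s]$. A common dilation does not affect $c_p$-monotonicity. By Lemmas 6 and 11, for large $n$ every $\Phi_n$-optimal coupling satisfies (1) with $9\varepsilon$ in place of $\varepsilon$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### A.6 Proofs of Corollaries 2 and 3

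*Proof of Corollary 2.* If $d=1$, every recoding is increasing or decreasing. In both cases the decoded coupling is the quantile coupling.

Let $d\ge2$. By uniqueness of optimal couplings, every $\Pi^\Phi$ satisfies the stated conditions, and these conditions are weakly closed. Conversely, take a model that satisfies them and keep one group for each distinct law. If only one group remains, all couplings are diagonal and there is nothing to prove. Otherwise, apply (2) to the remaining groups. All other couplings are diagonal or are copies of the retained ones. ∎

*Proof of Corollary 3.* Under (RE), the couplings $\pi^*_{\langle t|s\rangle}$ satisfy the three axioms, so (2) gives weak convergence. Under (I), apply (2) with $h_s(x)=\big(x,(T^*_{\langle t|s\rangle}(x))_{t\in\mathcal S}\big)$. The quantity $\min(1,\|T^*_{\langle t|s\rangle}(x)-x'\|)$ is a bounded continuous function of $(h_s(x),h_t(x'))$, and it vanishes $\pi^*_{\langle t|s\rangle}$-almost everywhere. This gives convergence in probability.

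For the second item, the three bits $h_s(X_{S=s})$ are jointly defined, and at most two of their three pairs can disagree. On the other hand, since each $h_s$ has mean $1/2$, each pair of groups admits a coupling under which the bits always disagree. These couplings form a transport-based model, to which (2) applies. ∎

### A.7 Proof of Theorem 4

The factual laws are dominated by multiples of $\bar\mu=\mathcal L(X)$, so they are atomless. We keep the notation of Section A.1, with $P=P_{01}$ and $\bar q(a)=\bar\mu(C_a)$. We discard null cells and choose $\chi$ so that $\beta_0>\beta_1$.

**Step 1: a chain of codes.** An *arrangement* is a finite sequence of items $(a,l)$, with $a\in A$ and $l>0$, such that the lengths $l$ attached to each label sum to $1$. It defines a code $\psi:E\to[0,1]$ as follows. Cut each $\{a\}\times[0,1]$ into intervals of these lengths. Map them affinely, in the order of the sequence, onto consecutive intervals of lengths $l\,\bar q(a)$. Then $\psi$ is uniform under $\bar q\otimes\mathrm{Leb}$, and it determines the label almost surely.

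Given an arrangement, form its *successor*. Replace each item $(a,l)$ by the consecutive items $(b,\ lP(a,b)/q_1(b))$, for the labels $b$ with $P(a,b)>0$. Then append $(b,1)$ for each $b$ with $q_1(b)=0$. This is again an arrangement.

The items replacing $(a,l)$ have total $m_1$-mass $l\,q_0(a)$, which is the $m_0$-mass of that item. Iterating thus gives codes $\psi_1,\psi_2,\dots$ such that the quantile coupling of $\psi_j[0]$ and $\psi_{j+1}[1]$ has label law exactly $P$.

**Step 2: a Gaussian representation.** Split the digits of $\xi$ into independent uniform variables $\xi_1,\dots,\xi_5$. For $J\ge2$, put
$$\eta=\frac1{1+J(\beta_0-\beta_1)},\qquad w=\frac{1-\eta}J=\eta(\beta_0-\beta_1).$$
Consider, in this order, the spacer $\{\xi_1<\eta\chi(a)\}$, the $J$ equal blocks of $\{\xi_1\ge\eta\}$, and the remainder. For $j<J$, the $0$-interval of block $j$ equals the $1$-interval of block $j+1$.

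Assign to these pieces consecutive subintervals of $(0,1)$ whose lengths are their $\bar\mu$-masses. Use $\xi_2$ to draw $V$ uniformly in the interval of the piece, and put $R=\sqrt{-2\log(1-V)}$. Let $\Theta=\psi_j(a,\xi_3)$ on block $j$, and $\Theta=\xi_3$ elsewhere. Under $\bar\mu$, the pair $(V,\Theta)$ is uniform on the unit square.

For $N\ge2$, consider the dihedral group generated by the reflections in the sides of the sector $\{0\le\arg\le\pi/N\}$. Use $\xi_4$ to draw a uniform element $O$ of this group, and $\xi_5$ to draw $Z\sim\mathcal N(0,I_{d-2})$. The Borel map
$$\Psi_N:=\big(O(Re^{\mathrm i\pi\Theta/N}),\,Z\big)$$
sends $\bar\mu$ to $\mathcal N(0,I_d)$.

**Step 3: its optimal couplings.** For any two points,
$$\|\Psi_N-\Psi_N'\|^2\ge(R-R')^2+2RR'\Big(1-\cos\frac{\pi(\Theta-\Theta')}N\Big),\tag{6}$$
with equality if $(O,Z)=(O',Z')$. Any coupling of the two laws of $(R,\Theta,a)$ can be completed so that equality holds. Second moments are finite, so a monotone coupling of the labelled laws of $\Psi_N$ is optimal. It therefore induces a coupling $\gamma^N$ of the laws of $(R,\Theta,a)$ that minimizes the expectation of the right side of (6).

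That right side equals
$$(R-R')^2+N^{-2}\big(\pi^2RR'(\Theta-\Theta')^2+O(RR'N^{-2})\big).$$
The marginals of $\gamma^N$ do not depend on $N$, so these terms are uniformly integrable. Every limit point $\gamma$ thus minimizes $\mathbb E(R-R')^2$. Comparing $\gamma^N$ with any minimizer of this first cost shows that $\gamma$ also minimizes $\mathbb E[RR'(\Theta-\Theta')^2]$ among those minimizers.

By the first property, $(R,R')$ is the quantile coupling of two atomless laws. Each radius determines the other, and block $j$ is sent to block $j+1$ for $j<J$. Given radii in these blocks, $(\Theta,a)$ and $(\Theta',a')$ have laws $\psi_j[0]$ and $\psi_{j+1}[1]$. By the second property, they are coupled by quantiles.

Step 1 now gives $\gamma_A\ge(J-1)wP$, hence $\|\gamma_A-P\|_{\rm TV}\le\eta+w\le2\eta$. Choose $J$ and then $N$ so large that the error $\mathcal E_2$ of the labelled laws of $\Psi_N$ is less than $\varepsilon$.

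**Step 4: smoothing.** We use two published results.

- Two smooth positive probability densities on $\mathbb R^d$ are related by a smooth diffeomorphism (Greene and Shiohama, 1979).
- For $d\ge2$, every Borel map of $(0,1)^d$ that preserves Lebesgue measure is a limit in measure of smooth volume-preserving diffeomorphisms of $(0,1)^d$ (Brenier and Gangbo, 2003).

The first gives a recoding $\Phi_0$ that sends $\bar\mu$ to $\mathcal N(0,I_d)$. The map $\Psi_N\circ\Phi_0^{-1}$ preserves the Gaussian law. Conjugate it by the coordinatewise Gaussian distribution function and apply the second result. We obtain recodings $\Phi_n$ that send $\bar\mu$ to $\mathcal N(0,I_d)$ and converge to $\Psi_N$ in $\bar\mu$-probability. By Lemma 6, they satisfy (1) for large $n$. ∎

## Appendix B. Proofs of Section 5

*Proof of Corollary 5.* The two endpoints are the minimum and the maximum of $\int|y-y'|^2$ over $\Pi(\nu_s,\nu_t)$. They are attained by the increasing and the decreasing quantile couplings. All score vectors therefore lie in the box.

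Conversely, fix a point of the box. For each $s<t$, a mixture $\rho_{st}$ of the two extreme couplings attains the required value. Draw $(y,y')$ from $\rho_{st}$. Then draw $x$ from $\mu_s$ conditioned on $h(x,s)=y$, and $x'$ from $\mu_t$ conditioned on $h(x',t)=y'$. The resulting couplings, with their transposes and the diagonal couplings, form a transport-based counterfactual model.

Apply (2) with $h_s=h(\cdot,s)$. The joint laws of the predictions converge weakly to the $\rho_{st}$. Their marginals are fixed and square-integrable, so the scores converge too. Finally, the lower endpoint for $(s,t)$ vanishes exactly when $\nu_s=\nu_t$. ∎
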